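\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathcal V}
\newcommand{\K}{\mathcal K}
\newcommand{\Z}{\mathfrak Z}
\newcommand{\bh}{\boldsymbol h}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\title{Jensen's Inequality to Bound Feature Suppression:\\
A Short Proof of Signal Recovery in\\ Fisher Contrastive Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fisher Contrastive Learning (FCL) trains an encoder by maximizing a
regularized Fisher score of augmented views. Its main guarantee, due to Wu,
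Chen, Gong, Liu, Zhong and Ma, is that a normalized representation with a
nearly maximal score linearly recovers every target in a leading eigenspace.
We give a shorter proof of this theorem under the same hypotheses. The original
argument uses eigenvalue interlacing to reduce the score to a linear trace and
then estimates that trace. We show that the reduction is unnecessary. The score
is a sum of values of an increasing convex function, and one application of
Jensen's inequality to a finite average bounds the recovery error directly. The
argument also improves the constant in the theorem, and an example shows that
the improved constant is the best possible.
\end{abstract}

\section{Introduction}\label{sec:intro}

Diagnostic labels for medical images are often scarce, while unlabeled images
are plentiful. Self-supervised contrastive learning makes use of the unlabeled
images by training an encoder to match randomly augmented views of each one
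\citep{chen2020}. A classifier is later built on the encoder, so it matters
which signals remain easy to read from its output. \citet{wu2026} met this
question in the diagnosis of acute promyelocytic leukemia and proposed Fisher
Contrastive Learning (FCL) in response. This paper concerns the proof of their
recovery guarantee.

\subsection{Feature Suppression and Spectral Recovery}

A contrastive encoder may learn a few strong features and lose others, a
failure known as feature suppression \citep{chen2021}. Spectral theory helps to
describe which features survive. The spectral contrastive loss selects leading
eigenvectors of an augmentation graph \citep{haochen2021}, and the
approximation error of a general encoder can be bounded through a trace gap
\citep{zhai2024}. For whitened representations, maximizing the agreement
between two views selects the leading eigenspace of a conditional-expectation
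operator; see, for example, \citet{luthra2026}.

For objectives that are linear in the operator, the underlying matrix theory is
well known. The maximum principle of \citet{fan1949} identifies the optimum.
The curvature lemma of \citet{vu2013} bounds the squared distance from the
leading eigenspace by the trace deficit divided by the eigengap, and
\citet[Lemma~2.6]{reiss2020} give an exact weighted form of that deficit.

The FCL score contains a matrix inverse and is not linear in the operator.
\citet[Theorems~4.4 and~S5.2]{wu2026} prove that its deficit nevertheless
controls linear recovery, uniformly over a class of targets. They first use the
Courant--Fischer formula to compare each eigenvalue of the between-source
covariance with an eigenvalue of the operator. A derivative bound then turns
the score deficit into a linear trace deficit, to which they apply a curvature
argument.

\subsection{Signal Recovery by Convexity}

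In this work, we treat the nonlinear score directly. After a rotation, the
score is a sum of terms $g(b_j)$, where $b_j$ is the between-source variance of
the $j$th output coordinate and $g$ is increasing and convex. Each $b_j$ is at
most a weighted average of the leading eigenvalues and an upper bound for the
rest of the spectrum. Jensen's inequality moves $g$ inside this average. When
we sum over $j$, the total weight on an eigenvalue is one minus the error in
recovering its eigenfunction, and the recovery bound follows.

Applying Jensen's inequality in an eigenbasis of a compression is a classical
device, which underlies the trace inequality of \citet{berezin1972}. Measuring
eigenvalues from a reference level is the bookkeeping used by
\citet{reiss2020}. The model, the theorem and the function $g$ are due to
\citet{wu2026}. Our observation is that the convexity of $g$ lets these ideas
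replace the reduction to a linear trace. None of the cited results is assumed
in the proof.

We make two contributions. First, we prove the full recovery theorem using only
the diagonalization of a symmetric matrix, orthogonal projection and the finite
Jensen inequality. Second, we find the optimal constant in the theorem, which
the same proof yields without further work.

Section~\ref{sec:pre} sets out the model. Section~\ref{sec:rec} states the
results, and Section~\ref{sec:con} discusses their scope. The supplement,
included below, contains the complete proofs and a comparison with earlier
arguments.

\section{Preliminaries}\label{sec:pre}

The setting and hypotheses in this section are those of \citet{wu2026}.

\subsection{The Population FCL Score}

Let $X\in\mathcal X$ be an augmented view of a source $U$. Write $L^2_0(P_X)$
for the real Hilbert space of centered square-integrable functions of $X$, with
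$\langle h,k\rangle=\E(hk)$ and norm $\|\cdot\|_2$. The Euclidean norm is
written $\|\cdot\|$. Fix a closed subspace $\V\subseteq L^2_0(P_X)$, define
$T:\V\to L^2_0(P_U)$ by $Th=\E(h\mid U)$, and put $\K=T^*T$. Thus $\K$ is the
self-adjoint operator on $\V$ with
\[
\langle h,\K k\rangle=\E\{\E(h\mid U)\,\E(k\mid U)\},\qquad
0\le\langle h,\K h\rangle\le\|h\|_2^2 .
\]
It need not be compact, and $\V$ may be infinite-dimensional.

For an orthonormal $d$-tuple $z=(z_1,\ldots,z_d)^\top$ in $\V$, let
$B_z=\Cov\{\E(z\mid U)\}$ and $W_z=\E\{\Cov(z\mid U)\}$. The definition of $\K$
and the law of total covariance give
\begin{equation}\label{eq:BW}
(B_z)_{jk}=\langle z_j,\K z_k\rangle,\qquad W_z=I_d-B_z .
\end{equation}
For a ridge parameter $\lambda>0$, the population FCL score is
\begin{equation}\label{eq:J}
J(z)=\tr\{(W_z/2+\lambda I_d)^{-1}(B_z+W_z/2)\}.
\end{equation}
Replacing $z$ by $Qz$, with $Q$ orthogonal, conjugates both matrices by $Q$, so
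$J(Qz)=J(z)$. If $B_z=\diag(b_1,\ldots,b_d)$, then substituting \eqref{eq:BW}
into \eqref{eq:J} gives
\begin{equation}\label{eq:g}
J(z)=\sum_{j=1}^d g(b_j),\qquad
g(t)=\frac{1+t}{1+2\lambda-t}=\frac{2(1+\lambda)}{1+2\lambda-t}-1 .
\end{equation}
The last expression shows that $g$ is strictly increasing and convex on
$[0,1]$.

\subsection{Signal Space and Linear Readout}

\begin{assumption}[Spectral separation]\label{ass:gap}
The space $\V$ contains an orthonormal tuple $\Phi=(\phi_1,\ldots,\phi_d)^\top$
with $\K\phi_i=\mu_i\phi_i$, and there is a number $\nu$ such that
$1\ge\mu_1\ge\cdots\ge\mu_d>\nu\ge0$ and
\[
\langle h,\K h\rangle\le\nu\|h\|_2^2
\quad\text{for all $h\in\V$ orthogonal to $\phi_1,\ldots,\phi_d$.}
\]
\end{assumption}

A measurable encoder $f_\theta:\mathcal X\to\R^p$ with finite second moments
and a head $A\in\R^{d\times p}$, where $1\le d\le p$, produce the output
$z_{\theta,A}=A(f_\theta-\E f_\theta)$. Fix any nonempty class $\Z$ of such
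outputs that have covariance $I_d$ and coordinates in $\V$, and call
$(\theta,A)$ \emph{admissible} if $z_{\theta,A}\in\Z$. Each member of $\Z$ is
an orthonormal $d$-tuple in $\V$. The ideal score, the best score in the class,
and the approximation and optimization deficits are
\[
J_\V^\star=\sum_{i=1}^d g(\mu_i),\qquad
J_\Z^\star=\sup_{v\in\Z}J(v),\qquad
a_\Z=J_\V^\star-J_\Z^\star,\qquad
\eta(z)=J_\Z^\star-J(z).
\]

The targets to be recovered form the class
\[
\mathcal H_\star=\{C\Phi:\ q\ge1,\ C\in\R^{q\times d},\
\|C\|_{\mathrm{op}}\le1\}.
\]
For a target $\bh$ and a square-integrable random vector $y$, the
linear-readout error is
\[
\mathcal E_{\bh}(y)=\inf_D\E\|\bh-D(y-\E y)\|^2,
\]
where $D$ ranges over matrices of the appropriate size. Put
$L(z)=\mathcal E_\Phi(z)$. For an orthonormal tuple $z$, the best readout of
$\phi_i$ is its orthogonal projection $\sum_j\langle\phi_i,z_j\rangle z_j$.
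Writing $e_i(z)$ for the squared error of this projection and
$R=(R_{ij})$ with $R_{ij}=\langle\phi_i,z_j\rangle$, we have
\begin{equation}\label{eq:e}
e_i(z)=1-\sum_{j=1}^dR_{ij}^2\in[0,1],\qquad
L(z)=\E\|\Phi-Rz\|^2=\sum_{i=1}^d e_i(z)\le d .
\end{equation}

\section{Signal Recovery in Fisher Contrastive Learning}\label{sec:rec}

\subsection{A Weighted Bound on the Score Deficit}

\begin{proposition}[Weighted score deficit]\label{prop:key}
Under Assumption~\ref{ass:gap}, every orthonormal $d$-tuple $z$ in $\V$
satisfies
\begin{equation}\label{eq:key}
J_\V^\star-J(z)\ \ge\ \sum_{i=1}^d\{g(\mu_i)-g(\nu)\}\,e_i(z).
\end{equation}
\end{proposition}

Proposition~\ref{prop:key} says that each unit of error in recovering $\phi_i$
lowers the score by at least $g(\mu_i)-g(\nu)$. Its proof is in Supplement
Section~\ref{supp:key}.

\subsection{Uniform Recovery with a Nonlinear Encoder and Linear Head}

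Let $\Gamma$ be the smallest weight in \eqref{eq:key}. The constant used by
\citet{wu2026} is $m_\lambda\gamma$, where $\gamma=\mu_d-\nu$ and
$m_\lambda=2(1+\lambda)/(1+2\lambda)^2$. Since $\mu_d>\nu\ge0$,
\begin{equation}\label{eq:Gamma}
\Gamma=g(\mu_d)-g(\nu)
=\frac{2(1+\lambda)\,\gamma}{(1+2\lambda-\mu_d)(1+2\lambda-\nu)}
>m_\lambda\gamma>0 .
\end{equation}

\begin{theorem}[Uniform signal recovery]\label{thm:main}
Suppose that Assumption~\ref{ass:gap} holds.
\begin{enumerate}
\item[(i)] The maximum of $J$ over orthonormal $d$-tuples in $\V$ is
$J_\V^\star$. The maximizers are exactly the tuples $Q\Phi$ with $Q$
orthogonal.
\item[(ii)] If $(\theta,A)$ is admissible and $z=z_{\theta,A}$, then
$a_\Z\ge0$, $\eta(z)\ge0$, and
\begin{equation}\label{eq:main}
\sup_{\bh\in\mathcal H_\star}\mathcal E_{\bh}(f_\theta)
\le\sup_{\bh\in\mathcal H_\star}\mathcal E_{\bh}(z)
=L(z)\le\min\left\{d,\ \frac{a_\Z+\eta(z)}{\Gamma}\right\}.
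\end{equation}
\item[(iii)] If $\Z$ contains $Q\Phi$ for some orthogonal $Q$, then $a_\Z=0$
and $J$ attains its maximum on $\Z$. The output $z$ of every maximizing pair
$(\theta,A)$ is an orthogonal transform of $\Phi$, and every
$\bh\in\mathcal H_\star$ is almost surely a linear function of $z$ and also of
$f_\theta-\E f_\theta$.
\end{enumerate}
\end{theorem}

By \eqref{eq:Gamma}, the bound \eqref{eq:main} remains true with
$m_\lambda\gamma$ in place of $\Gamma$. Theorem~\ref{thm:main} therefore
contains every assertion of Theorems~4.4 and~S5.2 of \citet{wu2026}. Supplement
Section~\ref{supp:main} derives it from Proposition~\ref{prop:key}.

\subsection{Sharpness of the Constant}

\begin{proposition}[Sharpness]\label{prop:sharp}
For all $d\ge1$, $\lambda>0$ and $1\ge\mu_1\ge\cdots\ge\mu_d>\nu\ge0$, there is
a model satisfying Assumption~\ref{ass:gap} in which some $z\in\Z$ has $L(z)=1$
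and $a_\Z+\eta(z)=\Gamma$. Hence $\Gamma$ cannot be replaced in \eqref{eq:main}
by a larger function of these parameters.
\end{proposition}

The improvement over $m_\lambda\gamma$ is largest when the ridge is small and
the leading features are nearly invariant under augmentation. For instance,
$\lambda=0.05$, $\mu_d=0.9$ and $\nu=0.8$ give
$\Gamma/(m_\lambda\gamma)=121/6$, a factor of about $20$. The model in
Proposition~\ref{prop:sharp} is constructed in Supplement
Section~\ref{supp:sharp}.

\section{Conclusions}\label{sec:con}

We derived the uniform recovery theorem for FCL from the convexity of its
score. One inequality identifies the maximum, characterizes the maximizers and
bounds the recovery error with the optimal constant.

Like the original theorem, the result concerns population scores of outputs
with identity covariance, and targets in the leading eigenspace. It does not
bound the deficits reached by stochastic gradient training. Any future bound on
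those deficits can be inserted directly into \eqref{eq:main}.

\section*{Supplementary material}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

Section~\ref{supp:proof} proves the recovery theorem. Section~\ref{supp:sharp}
shows that its constant is attained, and Section~\ref{supp:rel} compares the
argument with earlier ones.

\section{Proof of Uniform Signal Recovery}\label{supp:proof}

\subsection{The weighted score deficit}\label{supp:key}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
An orthogonal transformation of $z$ preserves its score and its span, and hence
both sides of \eqref{eq:key}. We may therefore assume that
$B_z=\diag(b_1,\ldots,b_d)$. Write $z_j=\sum_iR_{ij}\phi_i+r_j$, where
$r_j\in\V$ is orthogonal to every $\phi_i$. Since
$\langle r_j,\K\phi_i\rangle=\mu_i\langle r_j,\phi_i\rangle=0$,
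Assumption~\ref{ass:gap} gives
\[
b_j=\langle z_j,\K z_j\rangle
=\sum_iR_{ij}^2\,\mu_i+\langle r_j,\K r_j\rangle
\le\sum_iR_{ij}^2\,\mu_i+\|r_j\|_2^2\,\nu .
\]
The weights $R_{1j}^2,\ldots,R_{dj}^2,\|r_j\|_2^2$ sum to $\|z_j\|_2^2=1$. The
function $g-g(\nu)$ is increasing and convex on $[0,1]$ and vanishes at $\nu$,
so Jensen's inequality yields
\begin{equation}\label{eq:jensen}
g(b_j)-g(\nu)\le\sum_iR_{ij}^2\,\{g(\mu_i)-g(\nu)\}.
\end{equation}
Summing over $j$ and using \eqref{eq:g} and \eqref{eq:e}, we obtain
\[
J(z)-d\,g(\nu)\le\sum_i\{1-e_i(z)\}\{g(\mu_i)-g(\nu)\}.
\]
This is \eqref{eq:key}, because
$\sum_i\{g(\mu_i)-g(\nu)\}=J_\V^\star-d\,g(\nu)$.
\end{proof}

\subsection{The recovery theorem}\label{supp:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every weight in \eqref{eq:key} is at least $\Gamma>0$. Thus every orthonormal
$d$-tuple $z$ in $\V$ satisfies
\begin{equation}\label{eq:gap}
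J_\V^\star-J(z)\ge\Gamma L(z)\ge0 .
\end{equation}

(i) Since $B_\Phi=\diag(\mu_1,\ldots,\mu_d)$, we have
$J(Q\Phi)=J(\Phi)=J_\V^\star$ for every orthogonal $Q$, and this is the maximum
by \eqref{eq:gap}. Conversely, a maximizer has $L(z)=0$, so $\Phi=Rz$ almost
surely by \eqref{eq:e}. Taking covariances gives $RR^\top=I_d$. Hence $R$ is
orthogonal and $z=R^\top\Phi$.

(ii) The deficits are nonnegative because $J(z)\le J_\Z^\star\le J_\V^\star$.
Their sum is $J_\V^\star-J(z)$, so \eqref{eq:gap} and \eqref{eq:e} give the
last inequality in \eqref{eq:main}. If $\|C\|_{\mathrm{op}}\le1$, the readout
matrix $CR$ gives
\[
\mathcal E_{C\Phi}(z)\le\E\|C(\Phi-Rz)\|^2\le\E\|\Phi-Rz\|^2=L(z),
\]
with equality for $C=I_d$. This proves the equality in \eqref{eq:main}. The
first inequality holds because $Dz=(DA)(f_\theta-\E f_\theta)$ for every $D$.

(iii) If $Q\Phi\in\Z$, then by (i) it attains $J_\Z^\star=J_\V^\star$, so
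$a_\Z=0$. Every maximizer $z=z_{\theta,A}$ in $\Z$ is then a maximizer in (i).
It is therefore an orthogonal transform of $\Phi$, and almost surely
$C\Phi=CRz=CRA(f_\theta-\E f_\theta)$ for all $C$ at once.
\end{proof}

\section{An Example Attaining the Bound}\label{supp:sharp}

The construction adapts the sign-flip example in Supplement Section~5.6 of
\citet{wu2026} to an arbitrary spectrum.

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Put $\mu_{d+1}=\nu$. Take mutually independent signs $U_k,\xi_k\in\{-1,1\}$,
$1\le k\le d+1$, with $\E U_k=0$ and $\E\xi_k=\sqrt{\mu_k}$. Let
$U=(U_1,\ldots,U_{d+1})$, let $X$ have coordinates $X_k=U_k\xi_k$, and let $\V$
be their span. The $X_k$ are orthonormal and $\E(X_k\mid U)=\sqrt{\mu_k}\,U_k$,
so $\K X_k=\mu_kX_k$. Assumption~\ref{ass:gap} thus holds with $\phi_i=X_i$.

Use the identity encoder, and let $\Z$ consist of the outputs $AX$ with
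$AA^\top=I_d$. The output $z=(X_1,\ldots,X_{d-1},X_{d+1})^\top$ contains
$\phi_1,\ldots,\phi_{d-1}$ and is orthogonal to $\phi_d$, so $L(z)=1$. Also
$B_z=\diag(\mu_1,\ldots,\mu_{d-1},\nu)$, and \eqref{eq:g} gives
$a_\Z+\eta(z)=J_\V^\star-J(z)=g(\mu_d)-g(\nu)=\Gamma$.
\end{proof}

\section{Relationship to Earlier Arguments}\label{supp:rel}

The proof of \citet{wu2026} orders the eigenvalues $b_1\ge\cdots\ge b_d$ of
$B_z$ and establishes three estimates in turn:
\[
b_i\le\mu_i\ \ (1\le i\le d),\qquad
J_\V^\star-J(z)\ge m_\lambda\sum_i(\mu_i-b_i),\qquad
\sum_i(\mu_i-b_i)\ge\gamma L(z).
\]
The first uses the Courant--Fischer formula and a dimension count. The second
uses $g'\ge m_\lambda$, and it needs the first to fix the sign of each
$\mu_i-b_i$. The third splits each $z_j$ along the signal space and uses the
identity $\sum_j\|r_j\|_2^2=L(z)$. Uniformity over the targets is then obtained
by computing the residual covariance matrix of the optimal readout.

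Our proof keeps their formula \eqref{eq:g}, their splitting of $z_j$, and their
remark that a readout from the head is also a readout from the encoder. The
single estimate \eqref{eq:jensen} takes the place of the three above. It never
matches an eigenvalue of $B_z$ with one of $\K$, so it needs no interlacing and
no intermediate linear trace. The remainders $r_j$ drop out because
$g-g(\nu)$ vanishes at $\nu$. Uniformity follows by trying the readout $CR$.
The one additional fact we use is the convexity of $g$, which is visible in
\eqref{eq:g}. The original argument would also cover nonconvex functions $g$
with slope bounded below, but these do not arise for the FCL score.

In finite dimensions, Proposition~\ref{prop:key} can also be assembled from two
known results. The inequality of \citet{berezin1972} gives
$\tr g(B_z)\le\sum_j\langle z_j,g(\K)z_j\rangle$, and the calculation behind
Lemma~2.6 of \citet{reiss2020}, applied to $g(\K)$ at the level $g(\nu)$,
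bounds the right side. We therefore do not present \eqref{eq:key} as a new
principle of operator theory. Section~\ref{supp:key} merges the two steps and
bounds the remainder by $\nu$ before applying $g$. This avoids forming $g(\K)$
and keeps every sum finite, even when $\K$ has continuous spectrum.

\end{document}
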